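# Small Circuits, PACS and simple-PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Guijarro proved that query learnable classes are learnable in the PACS model. We show that a class is PACS learnable if and only if it has polynomial-size circuits, and that every such class is learnable exactly and from positive examples alone. We give a sharp threshold for the number of labelled examples needed for exact learning. We also prove that PACS learning is equivalent to simple-PAC learning of the simple concepts, and that simple-PAC learnability does not depend on the universal machine.

## 1 Introduction

In Valiant's PAC model [19] a polynomial time learner must succeed under every distribution on the examples, and few expressive classes are known to meet this demand. Li and Vitányi [12] proposed to draw the examples from the universal distribution, which favours words of low Kolmogorov complexity. This is the simple-PAC model. In the PACS model of Denis, D'Halluin and Gilleron [4] the complexity is conditional on a representation of the target, so the examples behave as if chosen by a teacher.

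Castro and Guijarro [2, Theorem 3.3] showed that learnability with membership and equivalence queries implies PACS learnability. Their learner identifies the target on all words up to a given length $n$. Parekh and Honavar [16] obtained PACS learnability from characteristic samples and from polynomial teachability, and Denis and Gilleron [5] proved related results for helpful distributions. From positive simple examples alone, the $k$-reversible languages [4] and later all regular languages [3] were shown to be learnable.

It is also known that the model allows collusion: the representation of the target is itself a simple word, so it may turn up in the sample [16]. This already gives approximate learning of any polynomially evaluable class when examples are labelled and may be as long as the representation. Similarly, Medvedev et al. [15] learn circuits from a training distribution designed to encode the target. These arguments do not cover the universal distribution when examples are shorter than the representation, or when they must belong to the concept.

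We show here that a class is PACS learnable exactly when it has polynomial-size circuits, and that it is then exactly learnable from positive examples, for every length bound. This includes nondeterministic automata, context-free grammars and Boolean formulas, which under cryptographic assumptions are not query learnable [1]. The learner does use collusion. The point is that the universal distribution supplies it on any large simple set of words, through hashing and list decoding.

We also determine how many labelled examples exact learning requires. Suppose the representation is $k$ times longer than an example, and examples are at least polylogarithmically long. Then $O(f(k))$ examples suffice for all polynomially evaluable classes if and only if $\sum_k 1/f(k)$ converges.

Finally, we answer the questions left open in [2]. Their transfer from PACS to simple-PAC learning needs no condition on the algorithm, and it has a converse. Moreover, simple-PAC learnability is the same for all universal machines.

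Section 2 fixes the definitions. Section 3 proves the characterization, Section 4 studies the sample size, and Section 5 deals with simple-PAC learning.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$, let $\lambda$ be the empty word, and let $n\ge1$. Logarithms are binary. Finite objects are identified with their encodings, and finite sets with sorted lists. "First" refers to the order by length and then lexicographically.

A *representation class* $\mathcal R$ is a decidable set of strings. Each $r\in\mathcal R$ denotes a subset of $\Sigma^*$, also written $r$, and the relation $x\in r$ is decidable. The class is *polynomially evaluable* if both decisions take polynomial time. We write $r_n=r\cap\Sigma^{\le n}$, and $l(r)$ for the length of a shortest representation of the same concept. A circuit reads $x\in\Sigma^{\le n}$ as the $n+1$ bits $x10\cdots0$. Its length is that of its encoding.

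**Definition 2.1** *$\mathcal R$ has small circuits if there is a polynomial $p$ such that every $r_n$ is accepted by a circuit of length at most $p(n,l(r))$.*

Polynomially evaluable classes have small circuits. So do classes that are query learnable with polynomially evaluable hypotheses.

Fix a universal prefix machine, with complexity $K(x|y)$ and $K(x)=K(x|\lambda)$. The distribution $\mathbf m_y(x)$ is proportional to $2^{-K(x|y)}$. We write $\mathbf m_y^S$ for $\mathbf m_y$ conditioned on a nonempty set $S$, and $\mathbf m_y^n$ when $S=\Sigma^{\le n}$.

**Definition 2.2** *A learner receives $n$, a bound $l\ge l(r)$, $\epsilon$ and $\delta$. It may be randomized, and it outputs a circuit $h$ in time polynomial in $n,l,1/\epsilon,1/\delta$.*

1. *It is a PACS learner if, from independent labelled examples drawn from $\mathbf m_r^n$, it achieves $\mathbf m_r^n(h\triangle r)\le\epsilon$ with probability at least $1-\delta$.*
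2. *It is a simple-PAC learner if the same holds with $\mathbf m_\lambda^n$ in both places.*
3. *It learns exactly from positive examples if, whenever $r_n\neq\emptyset$ and the examples are drawn from $\mathbf m_r^{r_n}$, it achieves $h_n=r_n$ with probability at least $1-\delta$.*

When $y$ is understood, an object $z$ is *$B$-simple* if $K(z|y)\le\log B$. We denote by $S[B]$ the set of $B$-simple words of $S$. We use the following standard facts [13].

**(a)** $\sum_x2^{-K(x|y)}\le1$. Hence at most $B$ words are $B$-simple, and $\mathbf m_y^S(x)\ge2^{-K(x|y)}$ for $x\in S$. The $B$-simple words can be enumerated from $y$ and $B$.

**(b)** Since $K(\lambda|y)=O(1)$, there is an integer $\kappa$ with $\sum_{x\in\Sigma^{\le n}}2^{-K(x|y)}\ge1/\kappa$ for all $n,y$. Hence $\mathbf m_y^n(x)\le\kappa2^{-K(x|y)}$. Also, drawing from $\mathbf m_y$ and discarding long words simulates $\mathbf m_y^n$ at constant expected cost.

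**(c)** If $D$ is a finitely supported rational distribution, then $2^{-K(x|y)}\ge2^{-K(D|y)-O(1)}D(x)$. If $(b_j)$ is a computable sequence of positive integers with $\sum1/b_j<\infty$, then $K(j)\le\log b_j+O(1)$.

The letter $T$ always denotes a power of two larger than $n$ and than a sufficiently large constant. Since $K(T)=O(\log\log T)$, describing $T$ and a fixed program costs at most $\log T$ bits. This gives a rule that we apply to finitely many procedures.

**(d)** Suppose a fixed procedure computes $z$ from $y$, $T$, objects that are $T^{a_1}$-,…,$T^{a_u}$-simple, and an index with $B$ possible values, where $B$ is computable from $T$. Then $z$ is $BT^{a_1+\dots+a_u+1}$-simple.

## 3 From small circuits to PACS learning

We show first how to recover simple strings from examples that all lie in a given set. In Lemmas 3.1, 3.3 and 3.4, $y$ is arbitrary and $S\subseteq\Sigma^{\le n}$ is nonempty and $T$-simple. The algorithms receive $n,T,\delta$ and draws from $\mathbf m_y^S$, and succeed with probability at least $1-\delta$. They know neither $y$ nor $S$. The failure probability is divided equally among subroutine calls.

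**Lemma 3.1** *Given $B\ge1$, one can find in time polynomial in $B,n,\log(1/\delta)$ a set $F$ of sampled words with $S[B]\subseteq F\subseteq S[4BT^2]$.*

**Proof** The first word of $S$ is $T^2$-simple. So, for $x\in S$,
$$2^{-K(x|y)}\le\mathbf m_y^S(x)\le T^22^{-K(x|y)}.$$
By Hoeffding's inequality and a union bound, $O(B^2(n+\log(1/\delta)))$ examples estimate all probabilities within $1/(4B)$. Let $F$ consist of the words with observed frequency at least $1/(2B)$. It contains every word of probability at least $1/B$, and only words of probability at least $1/(4B)$. $\Box$

For a word $w=w_0\cdots w_{k-1}$ put $g_w(X)=X^k+\sum_{i<k}w_iX^i$. Over any field, different words give different polynomials. The next lemma is an application of pairwise independent hashing.

**Lemma 3.2** *For each power of two $q\ge2$ there is a family $\Phi_q$ of at most $q^{30}$ maps $\Sigma^{<q}\to\mathbb F_q^2$, which can be listed and evaluated in time polynomial in $q$, such that every set of at least $2q^4$ words is mapped onto $\mathbb F_q^2$ by some member.*

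**Proof** Let $E$ be the field with $q^{10}$ elements, and let $\pi:E\to\mathbb F_q^2$ keep the first $2\log q$ bits. The family consists of the maps $x\mapsto\pi(ug_x(z)+v)$ with $z,u,v\in E$.

Fix $2q^4$ words. They form fewer than $2q^8$ pairs, and the polynomials of each pair agree at fewer than $q$ points. Since $2q^9\le|E|$, some $z$ makes all the values $g_x(z)$ distinct. For this $z$ and random $u,v$, the images of the words are uniform and pairwise independent.

The number of words sent to a given point has mean $2q^2$ and variance at most $2q^2$. By Chebyshev's inequality it is zero with probability at most $1/(2q^2)$. So all $q^2$ points are hit with probability at least $1/2$. $\Box$

We now recover every simple string, including strings too long to be examples. It is equally important that everything recovered is simple.

**Lemma 3.3** *In time polynomial in $T$ and $\log(1/\delta)$ one can either find that all of $S$ has been sampled and list it, or produce a list $W\subseteq\Sigma^{\le T}$ such that*

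1. *every $T$-simple word of length at most $T$ belongs to $W$;*
2. *every word of $W$ is $T^{220}$-simple.*

**Proof** The first $\min(|S|,T^{220})$ words of $S$ are $T^{222}$-simple by (d). Apply Lemma 3.1 with $B=T^{222}$. If it returns fewer than $T^{220}$ words, they are all of $S$ and we stop. Otherwise $|S|\ge T^{220}$.

Put $q=T^7$. For $G\subseteq S$, let $W(G)$ be the set of $w\in\Sigma^{\le T}$ such that, for some $\varphi\in\Phi_q$,
$$\{(a,g_w(a)):a\in\mathbb F_q\}\subseteq\varphi(G).$$
Lemma 3.1 gives a set $F$ with $S[qT^3]\subseteq F\subseteq F^*$, where $F^*=S[4qT^5]$. The output is $W(F)$.

We compute it by Sudan's method [18]. Suppose $|G|\le4qT^5$ and fix $\varphi$. There is a nonzero polynomial $Q(X,Y)$ vanishing on $\varphi(G)$, of degree less than $q/2$ in $X$ and at most $8T^5$ in $Y$, because it has more than $4qT^5$ coefficients.

If the graph of $g_w$ lies in $\varphi(G)$, then $Q(X,g_w(X))$ has $q$ roots and degree less than $q/2+8T^6\le q$. So $Y-g_w(X)$ divides $Q$. There are at most $8T^5$ such factors, and $Q$ can be factored in time polynomial in $q$ [10]. Thus $W(G)$ is computable in polynomial time, and
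$$|W(G)|\le8T^5q^{30}\le T^{216}.$$

To prove (1), let $\varphi$ be the first member of $\Phi_q$ that maps $S$ onto $\mathbb F_q^2$. It is computable from $S$ and $T$, so it needs no description of its own. Let $w\in\Sigma^{\le T}$ be $T$-simple and let $a\in\mathbb F_q$. The first $x\in S$ with $\varphi(x)=(a,g_w(a))$ is computable from $T,S,w,a$. Hence it is $qT^3$-simple and lies in $F$. Therefore $w\in W(F)$.

To prove (2), note that $W(G)$ is monotone in $G$. So $W(F)\subseteq W(F^*)$, and $W(F^*)$ can be enumerated from $y,T,S$. By (a), $|F^*|\le4qT^5$, so this enumeration has at most $T^{216}$ members. Each is determined by its index, and (d) applies. $\Box$

Positive examples cannot refute a hypothesis that is too large. We deal with this by decoding a second time, which recovers the missing counterexamples without their labels. The final selection rule is the one used for learning from positive and unlabelled data in [14].

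**Lemma 3.4** *Let $\mathcal H$ be polynomially evaluable, and suppose that $S=h^*_n$ for some $T$-simple $h^*\in\mathcal H$ with $|h^*|\le T$. In time polynomial in $T$ and $\log(1/\delta)$ one can either list $S$ or find $h\in\mathcal H$ with $h_n=S$.*

**Proof** Put $T'=T^{223}$. Apply Lemma 3.3 with $T$ and with $T'$. If neither call lists $S$, we obtain lists $W$ and $W'$. Apply Lemma 3.1 with $B=T'$ to obtain $F$. Among the $h\in W\cap\mathcal H$ that accept all of $F$, output one that accepts the fewest words of $W'\cap\Sigma^{\le n}$.

The representation $h^*$ is one of the candidates. Let $h$ be any candidate. The first word of $S\setminus h_n$ and the first word of $h_n\setminus S$, when they exist, are computable from $h,S,n$. As $h$ is $T^{220}$-simple, they are $T'$-simple.

The first of these words would belong to $F$, so it cannot exist, and $S\subseteq h_n$. If the inclusion is strict, the second word belongs to $W'$. Then $h$ accepts strictly more words of $W'\cap\Sigma^{\le n}$ than $h^*$ does, and it is not selected. $\Box$

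For the converse we adapt Schapire's theorem that distribution-free learnable classes have small circuits [17]. We use the familiar minimax argument, together with Li and Vitányi's observation that a first worst case is simple [11].

**Lemma 3.5** *Let $S\subseteq\Sigma^{\le n}$ be $T$-simple. If a circuit $h$ of length at most $s$ satisfies $\mathbf m_y^n(h\triangle S)\le T^{-6}$, then $S$ is accepted by a circuit of length polynomial in $n$ and $s$.*

**Proof** Round $s$ up to a power of two. If $s\ge2^n$ a table suffices, so assume $\log s<n$. Call a distribution on $\Sigma^{\le n}$ *hard* if under it every circuit of length at most $s$ disagrees with $S$ with probability greater than $1/3$.

Hardness consists of finitely many strict inequalities. So if a hard distribution exists, a rational one exists. The first rational one, $D$, is computable from $S$, $n$ and $\log s$, and is therefore $T^4$-simple. By (a) and (c), $\mathbf m_y^n\ge T^{-5}D$. Then $D(h\triangle S)\le1/T\le1/3$, a contradiction.

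By the minimax theorem, some distribution on circuits of length at most $s$ is correct on each word with probability at least $2/3$. By Hoeffding's inequality and a union bound, the majority of $O(n)$ circuits drawn from it is correct on all of $\Sigma^{\le n}$ with positive probability. $\Box$

We can now prove the main result.

**Theorem 3.6** *For a representation class $\mathcal R$ the following are equivalent.*

1. *$\mathcal R$ is PACS learnable.*
2. *$\mathcal R$ has small circuits.*
3. *$\mathcal R$ is exactly learnable from positive examples, in time polynomial in $n$, $l$ and $\log(1/\delta)$.*

**Proof** Take $y=r$. The set $r_n$ and its first shortest circuit are computable from $r$ and $n$, so both are $O(n^2)$-simple.

Assume (1), and choose $T=O(n^2)$ so that $r_n$ is $T$-simple. With $\epsilon=T^{-6}$ and $\delta=1/2$, some run of the learner outputs a circuit of error at most $T^{-6}$ and length polynomial in $n,l(r)$. Lemma 3.5 gives (2).

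Assume (2), with a nondecreasing polynomial $p$. Apply Lemma 3.4 with $S=r_n$, with circuits as $\mathcal H$, and with a large enough $T=O(n^2+p(n,l))$. If it lists $S$, turn the list into a circuit. This gives (3).

Assume (3). If $r_n\ne\emptyset$, it contains the first word of $r$, whose complexity given $r$ is constant. Positive examples then have probability bounded below by a constant, and we obtain them by discarding the negative ones. If too few appear, we output the empty concept. This gives (1). $\Box$

Taking $\mathcal H=\mathcal R$ in Lemma 3.4 gives hypotheses in the class itself.

**Corollary 3.7** *Deterministic and nondeterministic finite automata, context-free grammars, decision trees, DNF formulas, Boolean formulas and circuits are exactly learnable from positive examples, with hypotheses in the same class.*

**Proof** These classes are polynomially evaluable. The first $h^*\in\mathcal R$ with $h^*_n=r_n$ has length at most $l(r)$ and is computable from $r,n$, so Lemma 3.4 applies. In each class, a list of $r_n$ can be converted to a representation in polynomial time. $\Box$

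## 4 The number of examples

The polynomials of Section 3 have very large degree. We show now that few examples are needed when they are labelled and not extremely short. In this section the learner is told $L=|r|\ge1$, and $k=\lceil L/n\rceil$.

We use an additive form of folded Reed–Solomon codes [7]. Let $q$ be prime and let $s,t\ge1$ satisfy $16st\le q$. The *positions* are the $8t$ elements $0,2s,\dots,2s(8t-1)$ of $\mathbb F_q$. A *window* is a position followed by $2s$ field elements. The window of a polynomial $g$ at position $a$ is
$$(a,g(a),g(a+1),\dots,g(a+2s-1)).$$

The following lemma uses known ideas: the interpolation of Guruswami and Wang [8], the dimension bound of Guruswami and Kopparty [6], and the random pruning of Kopparty et al. [9]. We prove it in the form we need.

**Lemma 4.1** *Let $1\le\beta\le s$ be an integer and put $\Lambda=\beta^{1+\lfloor\log\beta\rfloor}$. Given a set $Z$ of at most $\beta t$ windows, a randomized algorithm, running in time polynomial in $q$, outputs at most one polynomial. Each $g$ of degree less than $st$ with at least $3t$ windows in $Z$ is output with probability at least $1/\Lambda$. In particular, there are at most $\Lambda$ such $g$.*

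**Proof** Let $g_1,\dots,g_v$ be linearly independent, of degree less than $st$. We claim that
$$C(X)=\det\big(g_u(X+i)\big)_{1\le u\le v,\ 0\le i<v}$$
is nonzero. A change of basis multiplies $C$ by a nonzero scalar, so assume the $g_u$ are monic with distinct degrees $d_u$. Column operations replace $g_u(X+i)$ by the $i$-th finite difference of $g_u$. The coefficient of $X^{\sum d_u-v(v-1)/2}$ in $C$ is then
$$\det\big(d_u(d_u-1)\cdots(d_u-i+1)\big)=\prod_{u<u'}(d_{u'}-d_u),$$
which is nonzero modulo $q$. Note that $\deg C<vst$.

Let $V'$ be a space of such polynomials, of dimension $1\le v\le s$. Let $V'_a$ be its subspace vanishing at $a,\dots,a+2s-1$. Choosing a basis that extends one of $V'_a$ shows that $C$ vanishes to order at least $\dim V'_a$ at each of $a,\dots,a+s-1$. Hence $\sum_a\dim V'_a<vt$, and
$$\text{fewer than $2t$ positions have }\dim V'_a>v/2.\tag{$*$}$$

The algorithm finds polynomials $A_0,\dots,A_\beta$ of degree less than $st$, not all zero, with
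$$\sum_{i=0}^\beta A_i(a+u)z_{u+i}=0\qquad\text{for all }(a,z_0,\dots,z_{2s-1})\in Z,\quad 0\le u<s.$$
They exist, as there are $(\beta+1)st$ unknowns and at most $\beta st$ equations. Let $V$ be the space of polynomials $g$ of degree less than $st$ with $\sum_iA_i(X)g(X+i)=0$.

We have $\dim V\le\beta$, since $\beta+1$ independent solutions would make their determinant $C$ zero. If $g$ has $3t$ windows in $Z$, then $\sum_iA_i(X)g(X+i)$ has $3st$ roots and degree less than $2st$, so $g\in V$.

Next the algorithm draws $1+\lfloor\log\beta\rfloor$ windows independently and uniformly from $Z$. If exactly one member of $V$ has them all, it outputs that member.

Fix $g$ with at least $3t$ windows in $Z$. While all drawn windows belong to $g$, the members of $V$ having them form a coset $g+V'$. By $(*)$, with probability at least $t/|Z|\ge1/\beta$ the next window belongs to $g$ and leaves dimension at most $\frac12\dim V'$. This also holds trivially if $V'=0$. So with probability at least $1/\Lambda$ only $g$ remains. $\Box$

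**Theorem 4.2** *Let $f$ be a nondecreasing function on the positive integers, with positive integer values, computable in time polynomial in its argument.*

1. *Suppose $\sum_k1/f(k)<\infty$. Every polynomially evaluable $\mathcal R$ has a constant $C$ and a polynomial time learner with the following property. Whenever $n\ge C\log^3(2L)$, it draws at most $Cf(k)\log(2/\delta)$ labelled examples from $\mathbf m_r^n$ and, with probability at least $1-\delta$, outputs $h\in\mathcal R$ with $h_n=r_n$.*
2. *Suppose $\sum_k1/f(k)=\infty$. For some polynomially evaluable class, no learner identifies $r_n$ with probability $1/2$ from $O(f(k))$ labelled examples. This holds for any running time, even if only large $n$ and $n\le L\le n^2$ are considered.*

**Proof** We start with (1). Take $y=r$ and put
$$j=\lfloor\log k\rfloor,\qquad b_j=\min\big(\lceil f(2^j)/2^j\rceil,\ (j+1)^2\big).$$
By Cauchy condensation, $\sum_j2^j/f(2^j)$ converges. Hence $2^jb_j=O(f(k))$ and $\sum1/b_j<\infty$. By (c), $K(j)\le\log b_j+O(1)$.

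For a constant power of two $A\ge16$, set
$$t=A2^j,\qquad b=Ab_j,\qquad\beta=1400\kappa b.$$
Let $q$ be the least prime that is at least $16t(\beta+L)$, and let $s=\max(\beta,\lceil L/(t\lfloor\log q\rfloor)\rceil)$. Then $16st\le q$. Cutting a word of length $L$ into blocks of $\lfloor\log q\rfloor$ bits identifies it with a polynomial of degree less than $st$, so we may speak of its windows.

Each window of $r$ has complexity at most $K(j)+K(A)+\log(8t)+O(1)$ given $r$. The last term does not depend on $A$, and $K(A)=O(\log\log A)$. Also $\log\Lambda=O((\log A+\log(j+1))^2)$. We can therefore fix $A$ so that, for all $j$, every window of $r$ is $8bt$-simple and $t\ge\log\Lambda+5$.

A window is written with
$$(2s+1)\lceil\log q\rceil\le(2\beta+1)\lceil\log q\rceil+4L/t$$
bits. The first term is $O(\log^3(2L))$ and the second is at most $n/2$. So windows belong to $\Sigma^{\le n}$ when $C$ is large enough.

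Call a word of length $L$ *popular* if at least $3t$ of its windows are $\beta t$-simple. By (a) and Lemma 4.1 there are at most $\Lambda$ popular words, and they can be enumerated from $r$ and $j$.

A *round* of the learner draws two samples of size $32bt$. Let $Z_1,Z_2$ be the sets of windows in them. It runs Lemma 4.1 on $Z_1$ independently $4\Lambda$ times. It keeps the resulting words of length $L$ that have at least $4t$ windows in $Z_2$. The round is *good* if it keeps $r$ and keeps only popular words.

A sample misses a given window of $r$ with probability at most $e^{-4}$. By Markov's inequality it contains fewer than $4t$ of them with probability at most $2e^{-4}$. If $Z_1$ has at least $4t$ of them, all runs miss $r$ with probability at most $e^{-4}$. So $r$ is lost with probability at most $5e^{-4}$.

Now fix an unpopular word. By (b), those of its windows that are not $\beta t$-simple have total probability at most $8\kappa/\beta$. For the word to be kept, at least $t$ draws of the second sample must fall among them. This has probability at most
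$$\binom{32bt}{t}\Big(\frac{8\kappa}\beta\Big)^t\le\Big(\frac{256e\kappa b}{\beta}\Big)^t\le2^{-t}.$$
The candidates are independent of $Z_2$. So a round fails to be good with probability at most $5e^{-4}+4\Lambda2^{-t}<1/4$.

Perform $O(\log(2/\delta))$ rounds and retain the words kept in more than half of them. With probability at least $1-\delta/2$, more than half the rounds are good. Then $r$ is retained and every retained word is popular.

Let $h\in\mathcal R$ be popular with $h_n\ne r_n$. The first word of $h\triangle r$ lies in $\Sigma^{\le n}$. It is computable from $r$, $j$ and the index of $h$ among the popular words, so it has probability $\Omega(1/(b\Lambda))$. A further sample of size $O(b\Lambda\log(2\Lambda/\delta))$ contains all these words with probability at least $1-\delta/2$. The learner outputs a retained member of $\mathcal R$ consistent with this sample.

Since $b\Lambda\log(2\Lambda)=2^{O(\log^2(j+2))}=O(2^j)$, the time is polynomial. The number of examples is $O(2^jb_j\log(2/\delta))=O(f(k)\log(2/\delta))$.

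To prove (2), let a string $r$ represent the set that contains the $i$-th word exactly when the $i$-th bit of $r$ exists and is 1. Suppose $N=Cf(k)$ examples suffice. Take $J$ large, $L=4^J$, and $n=2^i$ with $J\le i\le2J$. The $2^L$ targets of length $L$ are distinct on $\Sigma^{\le n}$. Choose $r$ uniformly among them, and let $\eta_n$ be the expectation of $|x|+1$ when $x$ is then drawn from $\mathbf m_r^n$.

A labelled example has a prefix encoding of $2(|x|+1)$ bits. With probability at least $3/4$, the whole sample therefore takes at most $8N\eta_n$ bits. For fixed coins of the learner, such samples lead to at most $2^{8N\eta_n+1}$ outputs. Hence
$$\tfrac12\le\tfrac14+2^{8N\eta_n+1-L}.$$
It follows that $N\eta_n\ge L/16$, that is, $k/f(k)\le16C\eta_n/n$.

For each word $x$, the sum of $(|x|+1)/2^i$ over all $i\ge0$ with $2^i\ge|x|$ is at most 4. Summing over $J\le i\le2J$ and using (b) and (a), we obtain
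$$\sum_{j=0}^J\frac{2^j}{f(2^j)}\le16C\sum_{i=J}^{2J}\frac{\eta_{2^i}}{2^i}\le64C\kappa.$$
As $J$ is arbitrary, Cauchy condensation shows that $\sum1/f(k)$ converges, a contradiction. $\Box$

Thus, at constant confidence, $O(k\log^{1+\gamma}(2k))$ examples suffice for every $\gamma>0$, while $O(k\log(2k))$ examples do not.

## 5 PACS vs. simple-PAC

In this section $y=\lambda$. Put
$$\mathrm{simple}_c(\mathcal R)=\{r\in\mathcal R:K(r)\le c\log(l(r)+2)\}.$$
Theorem 4.2 of [2] shows that the simple concepts are simple-PAC learnable if $\mathcal R$ has a PACS algorithm with "property P". This property asks for success on every large sample that contains all sufficiently simple words. We remove it and prove the converse.

**Theorem 5.1** *$\mathcal R$ is PACS learnable if and only if $\mathrm{simple}_c(\mathcal R)$ is simple-PAC learnable for every $c$.*

**Proof** For $r\in\mathrm{simple}_c(\mathcal R)$, both $r_n$ and its first shortest circuit are $O(n^2(l(r)+2)^c)$-simple.

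If $\mathcal R$ is PACS learnable, it has small circuits by Theorem 3.6. So Lemma 3.4 applies to any nonempty $r_n$, with $T$ polynomial in $n,l$. The first word of $r_n$ is $T^2$-simple, so positive examples have probability at least $T^{-2}$. We collect them by discarding the negative ones, and output the empty concept if too few appear.

Conversely, suppose every $\mathrm{simple}_c(\mathcal R)$ is simple-PAC learnable. By Lemma 3.5, each of them has small circuits. Let $\sigma(r,n)$ be the length of a shortest circuit for $r_n$. Call $(r,n)$ *$d$-bad* if
$$l(r)\ge d\qquad\text{and}\qquad\sigma(r,n)>(n+|r|+2)^d.$$
The $d$-bad pairs can be enumerated from $d$. Indeed, $\sigma$ is computable, and $l(r)\ge d$ is verified by finding a disagreement with each representation shorter than $d$.

Suppose there is a $d$-bad pair for every $d$. The first one enumerated has $K(r)\le K(d)+O(1)$, which is at most $2\log(l(r)+2)$ for large $d$. These pairs contradict the polynomial bound for $\mathrm{simple}_2(\mathcal R)$.

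So for some $d$ there is no $d$-bad pair. Taking shortest representations, all concepts with $l(r)\ge d$ satisfy $\sigma(r,n)\le(n+l(r)+2)^d$. The finitely many representations shorter than $d$ lie in some $\mathrm{simple}_c(\mathcal R)$, so they also obey a polynomial bound. Hence $\mathcal R$ has small circuits, and Theorem 3.6 applies. $\Box$

We turn to simple-PAC learning of a whole class. The target now need not be simple, so Lemma 3.3 may not recover it. Instead we recover a method for learning it.

A *plan* consists of words $x_1,\dots,x_u\in\Sigma^{\le n}$ and a circuit $G$. For a target $r$, its hypothesis is $G$ with the labels of $x_1,\dots,x_u$ fixed as its first $u$ inputs. The plan is *$(D,l,\epsilon)$-good* if this hypothesis has error at most $\epsilon$ under $D$ for every $r\in\mathcal R$ with $|r|\le l$. For rational $D$ and $\epsilon$ this is decidable.

**Definition 5.2** *$\mathcal R$ has short plans if there is a polynomial $p$ such that, for all integers $n,l,d\ge1$ and every distribution $D$ on $\Sigma^{\le n}$, some $(D,l,1/d)$-good plan has length at most $p(n,l,d)$.*

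This is nonuniform learning by nonadaptive membership queries under a known distribution. It does not mention Kolmogorov complexity. Connections between membership queries and specially designed training distributions are studied in [15].

**Lemma 5.3** *For all $n,d\ge1$ there is a rational distribution $D$ on $\Sigma^{\le n}$ with $K(D)=O(\log(2nd))$ and $\mathbf m_\lambda^n(E)\le D(E)+1/d$ for every set $E$.*

**Proof** Let $M=\sum_{x\in\Sigma^{\le n}}2^{-K(x)}$ and $i=\lfloor\kappa dM\rfloor$, so that $1\le i\le\kappa d$. Given $n,d,i$, approximate the terms of $M$ from below until their sum $M'$ reaches $i/(\kappa d)$. This happens, since each of the finitely many terms is eventually exact. Normalize the approximations to obtain $D$.

Since $M\ge1/\kappa$, we have $M'\ge M-1/(\kappa d)\ge(1-1/d)M$. Hence $\mathbf m_\lambda^n\ge(1-1/d)D$ pointwise. Apply this to the complement of $E$. $\Box$

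**Theorem 5.4** *$\mathcal R$ is simple-PAC learnable if and only if it has short plans.*

**Proof** Suppose $\mathcal R$ is simple-PAC learnable. Run the learner $l+3$ times with accuracy $\epsilon/2$ and confidence $1/2$. Select the hypothesis with least error on $O(l/\epsilon^2)$ fresh examples. For each target, the error exceeds $\epsilon$ with probability less than $2^{-l-1}$.

There are fewer than $2^{l+1}$ representations of length at most $l$, and the distribution of the unlabelled examples does not depend on the target. So one choice of examples and coins works for all of them. Fix it, and convert the computation and the evaluation of its output into a circuit. We obtain an $(\mathbf m_\lambda^n,l,\epsilon)$-good plan of length at most $p_0(n,l,1/\epsilon)$, where $p_0$ is a polynomial with nonnegative integer coefficients.

Given $n,l,d$, take the least admissible $T$ larger than all three, and put $s=p_0(T,T,T^6)$. Suppose some distribution $D$ has no $(D,l,1/d)$-good plan of length at most $s$. Each of the finitely many plans then has error strictly greater than $1/d$ on some target. So some rational distribution has the same property.

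Let $D$ be the first such rational distribution. It is computable from $T,n,l,d$, so it is $T^4$-simple, and $\mathbf m_\lambda^n\ge T^{-5}D$. But there is an $(\mathbf m_\lambda^n,l,T^{-6})$-good plan of length at most $s$, and its error under $D$ is at most $1/T\le1/d$. This contradiction shows that $\mathcal R$ has short plans.

Conversely, suppose $\mathcal R$ has short plans. Put $d=\lceil4/\epsilon\rceil$, take $D$ from Lemma 5.3, and let $w$ be the first $(D,l,1/d)$-good plan. It has polynomial length, and its error under $\mathbf m_\lambda^n$ is at most $2/d\le\epsilon/2$. It is computable from $D,n,l,d$. So for some $T$ polynomial in $n,l,d$, we have $|w|\le T$, and $w$, each of its words, and the set $\Sigma^{\le n}$ are $T$-simple.

Apply Lemma 3.3 with $S=\Sigma^{\le n}$, recording the labels of all examples. If all of $S$ has been sampled, output the resulting table. Otherwise we obtain a list containing $w$. Lemma 3.1 with $B=T$ supplies all words of $w$, with their labels.

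Form the hypothesis of each plan in the list whose words have all been seen. There are polynomially many, and one has error at most $\epsilon/2$. Estimate their errors within $\epsilon/4$ on a fresh sample and output the best. Giving each of the three sampling steps failure probability $\delta/3$ completes the proof. $\Box$

**Corollary 5.5** *Simple-PAC learnability of a representation class does not depend on the universal prefix machine.*

This answers the last question of [2]. That paper also asks whether each individual algorithm is independent of the machine, and this fails for an elementary reason. Starting from any universal machine, let $U$ print $\lambda$ on program $0$ and simulate $p$ on program $1p$. Let $U'$ print the word $0$ on program $0$ and simulate $p$ on program $111p$. Then $\mathbf m_\lambda^n(\lambda)$ is at least $1/2$ for $U$ and at most $1/5$ for $U'$. A learner for $U$ can estimate this probability and give up if the estimate is below $1/3$.

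## 6 Conclusions and Further Work

PACS learnability coincides with having small circuits, and it remains the same when we ask for exact identification on $\Sigma^{\le n}$ from positive examples. In particular, neither bounding the length of the examples nor withholding the negative ones prevents collusion. Simple-PAC learnability also has a description free of Kolmogorov complexity, in terms of nonadaptive queries.

Some questions remain. Does the threshold of Theorem 4.2 hold when $n$ is only logarithmic in $L$? What is the optimal number of positive examples? Finally, Corollary 5.5 allows circuits as hypotheses. Does it hold for every class when the hypotheses must belong to the class?
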